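# PCE: Linear concept erasure against deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

LEACE removes a concept from an embedding with an affine edit, but its guarantee covers only linear predictors under convex losses. We show that affine edits also suffice against large classes of nonlinear adversaries, and we determine what this costs. On every distribution, any eraser can be replaced by Gaussian noise that works against all networks with $m$ first-layer neurons, or by a linear map that works against all networks of weight norm $B$. The adversary's advantage grows by at most $\varepsilon$, and the mean squared edit by a factor $O(m/\varepsilon^2)$ or $O(B^2/\varepsilon^2)$. Both factors are optimal. Our main result, Pseudo-Coupling Erasure (PCE), attains these factors relative to the best perfect nonlinear eraser. It runs in polynomial time, from samples of any subgaussian or subexponential distribution. A statistical query lower bound shows that the exponent of its running time against width $m$ is essentially optimal among all erasers, linear or not.

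## 1 Introduction

Concept erasure edits an embedding $X\in\mathbb R^d$ as little as possible so that a concept $Z$ can no longer be predicted from it. Belrose et al. [1] solved this problem for linear predictors and convex losses. Their method, LEACE, is the least-squares affine map that equalizes the class means.

The systems that read embeddings are deep networks, however, and equal means do not stop them. Equal means do not even stop a linear classifier that is scored by accuracy. Belrose et al. make two suggestions about this gap. One is that linear edits may be enough to erase concepts from deep networks. The other is a conjecture: nondestructive erasure against general nonlinear adversaries is intractable without detailed knowledge of the data distribution. Later work has built nonlinear erasers [2, 3, 4, 5, 6]. Their guarantees cover a fixed kernel or low-order moments, require a finite support, or assume that a nonconvex training problem has been solved.

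In this work we make both suggestions quantitative. Let $\mathrm{OPT}$ be the least mean squared edit that makes the embedding *independent* of $Z$, over all nonlinear, randomized erasers that know the distribution and see the label. For every subgaussian distribution, **Pseudo-Coupling Erasure (PCE)** computes either of the following from samples, in time polynomial in $d$ (§4).

1. A projection that deletes at most $16B^2\,\mathrm{OPT}/\varepsilon^2$ dimensions. After it, no network of a given depth, weight norm $B$ and **any width** has advantage above $\varepsilon$.
2. Gaussian noise of total variance at most $(m/\varepsilon^2)\,\mathrm{OPT}+\delta d$. After it, no network with $m$ first-layer neurons, **any depth and any weights** has advantage above $\varepsilon$.

Neither edit needs labels at inference time, and both guarantees hold however the adversary is trained. No affine eraser achieves better factors, up to constants (§3). The second algorithm takes time $d^{O(m/\delta)}$ for $m\ge\log(1/\delta)$, and in the statistical query model every eraser needs $d^{\Omega(m/\delta)}$. So in that model the conjectured intractability is real, and its exponent is linear in the adversary's width.

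The main obstacle is that $\mathrm{OPT}$ is an optimal transport cost, which cannot be estimated from polynomially many samples. We use a semidefinite relaxation of optimal transport whose solution need not be close to any true coupling. The key lemma shows that it nevertheless controls every low-dimensional test as well as a true coupling would, at a degree that does not depend on $d$.

## 2 Preliminaries

Let $X\in\mathbb R^d$ have finite second moment, and let $Z\in\{1,\dots,k\}$ have class probabilities $\pi_z>0$. We call $X$ **whitened** if it has mean zero and covariance $I$. We write $G$ for an independent standard Gaussian vector and $\|v\|_A^2=v^TAv$.

**Definition 2.1 (Eraser).** An eraser is any randomized map from $(X,Z)$ to a vector $Y\in\mathbb R^d$. Its cost is $\mathrm{cost}(Y)=\mathbb E\|Y-X\|^2$. It is **perfect** if $Y$ is independent of $Z$, and $\mathrm{OPT}$ is the infimum of the costs of perfect erasers. It is **affine** if $Y=PX+b+N$ with $N$ independent, centered and Gaussian, possibly zero.

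**Definition 2.2 (Guardedness).** A **probe** is a function $f(x,z)=\mathcal L(\eta(x),z)\in[0,1]$, made of a predictor $\eta$ and a bounded loss $\mathcal L$. Its **advantage** on $Y$ is
$$\mathrm{adv}(f;Y)=\mathbb E f(Y,Z')-\mathbb E f(Y,Z),$$
where $Z'$ is a copy of $Z$ independent of everything else. We say that $Y$ **$\varepsilon$-guards** $Z$ against a class $\mathcal V$ if $\mathrm{adv}(f;Y)\le\varepsilon$ for all $f\in\mathcal V$.

The first term is at least the loss of the best constant predictor. So when $Y$ is guarded, no predictor in the class beats the trivially attainable loss of [1] by more than $\varepsilon$.

**Definition 2.3 (Adversaries).** The **width-$m$ probes** $\mathcal W_m$ are the probes $F(Wx,z)$ with $W\in\mathbb R^{m\times d}$ and $F$ measurable. The **norm-$B$ probes** $\mathcal N_{B,\ell}$ are those in which $\mathcal L$ is 1-Lipschitz in the prediction and $\eta:\mathbb R^d\to\mathbb R^k$ is a feedforward network whose weight matrices satisfy $\prod_{i=1}^\ell\|W_i\|_F\le B$. The widths, the biases and the coordinatewise 1-Lipschitz activations are arbitrary.

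Throughout, $B\ge1$ and $\varepsilon,\delta\in(0,1]$. For $A\succeq0$, a function is **$A$-Lipschitz** if $|f(x)-f(x')|\le\|x-x'\|_A$. For a probe we require this for each $z$. A norm-$B$ probe is $A$-Lipschitz with $A$ proportional to $W_1^TW_1$ and $\operatorname{tr}A\le B^2$. By Cauchy–Schwarz, every $A$-Lipschitz probe satisfies
$$|\mathrm{adv}(f;Y)-\mathrm{adv}(f;X)|\le2\sqrt{\operatorname{tr}(AC)},\qquad C=\mathbb E(Y-X)(Y-X)^T.\tag{1}$$

Noise makes width-$m$ probes Lipschitz. For $f=F(W\cdot,\cdot)$, put $f_\Lambda(x,z)=\mathbb E f(x+\Lambda^{1/2}G,z)$. The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(v,I)$ is at most $\|v\|/\sqrt{2\pi}$. Hence, for differences $x-x'$ in the range of $\Lambda$, the probe $f_\Lambda$ is $A$-Lipschitz with
$$A=\tfrac1{2\pi}W^T(W\Lambda W^T)^+W,\qquad \operatorname{rank}A\le m,\qquad\operatorname{tr}(A\Lambda)\le\tfrac m{2\pi}.\tag{2}$$

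## 3 Theoretical Results

We first show that restricting to affine erasers costs a factor $\Theta(m/\varepsilon^2)$ against $\mathcal W_m$ and $\Theta(B^2/\varepsilon^2)$ against $\mathcal N_{B,\ell}$. The upper bounds need no tail assumption. In both, $Y$ is an arbitrary eraser of finite cost and $C$ is its error matrix from (1).

### 3.1 Gaussian Noise Suffices Against Narrow Networks

**Theorem 3.1.** *If $Y$ $\varepsilon_0$-guards $Z$ against $\mathcal W_m$, then $X+\Lambda^{1/2}G$ with $\Lambda=(m/\varepsilon^2)C$ $(\varepsilon_0+\varepsilon)$-guards $Z$ against $\mathcal W_m$.*

*Proof.* The advantage of $f$ on $X+\Lambda^{1/2}G$ is $\mathrm{adv}(f_\Lambda;X)$. Since $f_\Lambda\in\mathcal W_m$, we have $\mathrm{adv}(f_\Lambda;Y)\le\varepsilon_0$. Almost surely $Y-X$ lies in the range of $\Lambda$, and (2) gives $\operatorname{tr}(AC)\le\varepsilon^2/2\pi$. Now apply (1). ∎

The new error matrix is $m/\varepsilon^2$ times the old one. As with LEACE, the comparison therefore holds for all inner product norms at once.

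### 3.2 Linear Maps Suffice Against Norm-Bounded Networks

Start with $Q_0=I$, and in round $t$ put $P_t=Q_t^{1/2}$. Look for a probe $f_t\in\mathcal N_{B,\ell}$ with $\mathrm{adv}(f_t;P_tX)>\varepsilon_0+\varepsilon$, and stop if there is none. Otherwise let $A_t$ be its Lipschitz matrix, and shrink the embedding along its first-layer weights:
$$Q_{t+1}=P_t\,(I-A_t/B^2)\,P_t .$$

**Theorem 3.2.** *Let $X$ be whitened, and suppose that $Y$ $\varepsilon_0$-guards $Z$ against $\mathcal N_{B,\ell}$. However the probes are chosen, the procedure stops after $T\le4B^2\,\mathrm{cost}(Y)/\varepsilon^2$ updates. The result $P_TX$ $(\varepsilon_0+\varepsilon)$-guards $Z$ against $\mathcal N_{B,\ell}$ and has cost at most $T$.*

*Proof.* By induction $0\preceq Q_t\preceq I$. So $f_t(P_t\cdot,\cdot)$ lies in $\mathcal N_{B,\ell}$ and has advantage at most $\varepsilon_0$ on $Y$. It is $P_tA_tP_t$-Lipschitz, so (1) gives $\operatorname{tr}(P_tA_tP_tC)>\varepsilon^2/4$. Each update therefore lowers the nonnegative quantity $\operatorname{tr}(Q_tC)$ by more than $\varepsilon^2/4B^2$. That quantity starts at $\mathrm{cost}(Y)$, which bounds $T$. Each update lowers $\operatorname{tr}Q_t$ by at most 1, so $\mathrm{cost}(P_TX)=\|I-P_T\|_F^2\le\operatorname{tr}(I-Q_T)\le T$. ∎

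### 3.3 Both Factors Are Optimal

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For $\varepsilon\le1/600$ and all large $d$, some whitened mixture of two Gaussians has a perfect eraser $Y$ that is a deterministic function of $X$, while every affine eraser that $\varepsilon$-guards $Z$ against $\mathcal W_m$ costs at least $c(m/\varepsilon^2)\,\mathrm{cost}(Y)>0$. The same holds for $\mathcal N_{B,2}$ with $B^2$ in place of $m$.*

*Proof.* See Appendix C. ∎

## 4 Pseudo-Coupling Erasure

Theorem 3.1 needs a good nonlinear eraser as input, and Theorem 3.2 needs a global search over networks. We now remove both requirements.

For $K\ge1$, call $U$ **$K$-subgaussian** if $\mathbb E(w\cdot U)^{2j}\le(K^2j)^j$ for all unit vectors $w$ and all $j\ge1$. The algorithm is given $K$, the class probabilities and samples from each class.

**Theorem 4.1 (Main theorem).** *Suppose that each class-conditional law of $X$ is $K$-subgaussian. With $\mathrm{poly}(k)\,(nd)^{O(n)}$ samples and time, and with probability $0.99$, PCE outputs either of the following.*

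*(a) An orthogonal projection $P$ such that $PX$ $\varepsilon$-guards $Z$ against $\mathcal N_{B,\ell}$ and*
$$\dim\ker P\le\frac{16B^2}{\varepsilon^2}\,\mathrm{OPT}.$$
*Here $n=k\,(2BK\ell/\varepsilon)^{O(\ell)}$. If $X$ is whitened, the cost of $PX$ is $\dim\ker P$.*

*(b) A matrix $\Lambda\succ0$ such that $X+\Lambda^{1/2}G$ $\varepsilon$-guards $Z$ against $\mathcal W_m$, with cost*
$$\operatorname{tr}\Lambda\le\frac m{\varepsilon^2}\,\mathrm{OPT}+\delta d.$$
*Here $n=O\big(K^2\delta^{-1}(m+\log\frac K{\varepsilon\delta})\big)$.*

The classes may be discrete, multimodal or supported on manifolds. Only their one-dimensional tails are restricted.

### 4.1 Derivation of PCE

An **$n$-pseudo-coupling** of random vectors $U,V\in\mathbb R^d$ is a linear functional $\tilde{\mathbb E}$ on real polynomials in $(u,v)$ of degree at most $4n$, such that

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2n$;
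- $\|\tilde{\mathbb E}u^{\otimes j}-\mathbb EU^{\otimes j}\|_F\le e^{-n}$ and $\|\tilde{\mathbb E}v^{\otimes j}-\mathbb EV^{\otimes j}\|_F\le e^{-n}$ for all $j\le4n$.

Its **displacement matrix** is $\tilde{\mathbb E}(v-u)(v-u)^T\succeq0$. This is the moment relaxation of optimal transport [7], with slack for sampling error.

For each pair of distinct classes, PCE finds a pseudo-coupling whose displacement matrix $\Gamma_{zz'}$ has small trace. It then forms
$$\Gamma=\tfrac12\sum_{z\ne z'}\pi_z\pi_{z'}\Gamma_{zz'}.$$
In case (a) it deletes the top eigenvectors of $\Gamma$, and in case (b) it adds noise shaped like $\Gamma$. If only the first moments were constrained, and exactly, the minimizer would be $\Gamma=\mathrm{Cov}(\mathbb E[X\mid Z])$. Deleting the range of that matrix from whitened data is LEACE.

**Lemma 4.2.** *Let $n\ge K^2$ and $\zeta\in(0,1)$. With $\mathrm{poly}(k,\log\frac1\zeta)\,(nd)^{O(n)}$ samples and time, and with probability $0.99$, one can compute $n$-pseudo-couplings for which $\operatorname{tr}\Gamma\le\mathrm{OPT}+\zeta$.*

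*Proof.* By Chebyshev's inequality, this many samples estimate all class moment tensors of order at most $4n$ to Frobenius error $e^{-n}/4$. For each pair of classes, minimize $\tilde{\mathbb E}\|v-u\|^2$ subject to normalization, positivity, and agreement with the estimates to within $e^{-n}/2$. This is a semidefinite program. Every feasible point is a pseudo-coupling, and every true coupling is feasible.

By Hölder's inequality, we may bound all variables by $n^{O(n)}$ without excluding true couplings. Mixing a true coupling with a small weight of $\mathcal N(0,I_{2d})$ shows that the feasible set contains a ball of radius $(nd)^{-O(n)}$. So the ellipsoid method finds a feasible point within $\zeta$ of the optimum in the stated time.

Now let $Y$ be perfect. Its law is the same in every class. We can therefore define $(X_1,\dots,X_k,Y)$ so that each $(X_z,Y)$ has the law of $(X,Y)$ given $Z=z$. With $\bar X=\sum_z\pi_zX_z$,
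$$\tfrac12\sum_{z,z'}\pi_z\pi_{z'}\|X_z-X_{z'}\|^2=\sum_z\pi_z\|X_z-\bar X\|^2\le\sum_z\pi_z\|X_z-Y\|^2 .$$
Taking expectations gives $\operatorname{tr}\Gamma\le\mathrm{cost}(Y)+\zeta$. ∎

### 4.2 Pseudo-Couplings Control Every Low-Dimensional Test

A true coupling with displacement matrix $\Gamma$ bounds the gap of any $A$-Lipschitz test by $\sqrt{\operatorname{tr}(A\Gamma)}$. For tests of low rank, a pseudo-coupling gives the same leading term.

**Lemma 4.3.** *Let $U,V$ be $K$-subgaussian, and let $\tilde{\mathbb E}$ be an $n$-pseudo-coupling with displacement matrix $\Gamma$. Let $\sigma\in(0,1]$, $\beta\in(0,\frac12]$ and*
$$n\ge120K^2\sigma^{-2}\big(m+4\log(1/\beta)\big).\tag{3}$$
*Then every $A$-Lipschitz $F:\mathbb R^d\to[0,1]$ with $\operatorname{rank}A\le m$ satisfies*
$$|\mathbb EF(U+\sigma G)-\mathbb EF(V+\sigma G)|\le\sqrt{\operatorname{tr}(A\Gamma)}+\beta\big(12+7K\sqrt{\operatorname{tr}A}\big).$$

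The idea is to approximate the *square root* of the Gaussian kernel by a polynomial in its center. The kernel then becomes a square, so the pointwise bound on $\nabla F$ becomes a sum of squares, which $\tilde{\mathbb E}$ must respect.

*Proof.* The function $F$ depends only on the projection onto the range of $A$. Projection preserves the hypotheses, so assume that the ambient dimension is at most $m$. Write
$$\Delta=v-u,\qquad x_t=u+t\Delta\ \ (0\le t\le1),\qquad R^2=\frac{m+4\log(1/\beta)}{2\sigma^2},\qquad\theta=2^{1-n}.$$
By (3), we have $n\ge240K^2R^2$, $\theta\le\beta^2$ and $e^{2R-n}\le e^{-n/2}\le\beta$. On polynomials of degree at most $2n$, the form $\tilde{\mathbb E}[pq]$ is positive semidefinite. So $\|p\|_\sim=(\tilde{\mathbb E}p^2)^{1/2}$ is a seminorm, and Cauchy–Schwarz holds.

**Moment bounds.** For unit $w$ and $1\le j\le2n$, we have $\tilde{\mathbb E}(w\cdot u)^{2j}\le(K^2j)^j+1\le(2K^2j)^j$, and likewise for $v$. Every nonnegative form in two variables is a sum of squares. Apply this to $(1-t)a^{2j}+tb^{2j}-((1-t)a+tb)^{2j}$ and to $8a^4+8b^4-(b-a)^4$. We get
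$$\tilde{\mathbb E}(w\cdot x_t)^{2j}\le(2K^2j)^j,\qquad\|(w\cdot\Delta)^2\|_\sim\le16K^2.\tag{4}$$
Since $j!\ge(j/e)^j$, for $\|\xi\|\le R$ and $n\le j\le2n$ this gives
$$\frac{\|(\xi\cdot x_t)^j\|_\sim}{j!}\le\Big(\frac{\sqrt2\,eKR}{\sqrt j}\Big)^j\le4^{-j}.\tag{5}$$
The same bound holds for the ordinary $L^2$ norm, with $U$ or $V$ in place of $x_t$.

**A polynomial kernel.** Let $\phi_*$ be the square root of the density of $\mathcal N(0,\sigma^2I)$. Its unitary Fourier transform $g_*$ is the square root of the density of $\mathcal N(0,I/4\sigma^2)$. By Gaussian concentration, $g_*^2$ has mass at most $\beta^2$ outside the ball of radius $R$. Let $g$ be the restriction of $g_*$ to that ball, rescaled so that $\|g\|_2=1$. Then $\|g-g_*\|_2\le\sqrt2\beta$. With $T_r(s)=\sum_{j\le r}(is)^j/j!$, define
$$\phi_r(y;x)=\mathcal F^{-1}\big[g(\xi)\,T_r(-\xi\cdot x)\big](y),\qquad\Phi(x)=\int F(y)\,\phi_n(y;x)^2\,dy .$$
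Since $g$ is real and even, $\phi_r$ is a real polynomial in $x$. Its coefficients are functions of $y$ with all derivatives in $L^2$. Moreover $\nabla_x\phi_n=-\nabla_y\phi_{n-1}$.

Expanding the product gives $|T_{n-1}(s)|^2=1+\sum_{j=n}^{2n-2}c_js^j$ with $|c_j|\le2^j/j!$. So by (5),
$$\big\|\,|T_{n-1}(\xi\cdot x_t)|^2-1\,\big\|_\sim\le\theta\qquad(\|\xi\|\le R).\tag{6}$$
By Plancherel's identity, the polynomial $H_t=\int\phi_{n-1}(y;x_t)^2\,dy$ therefore satisfies $\|H_t-1\|_\sim\le\theta$.

**The endpoints.** We have $|T_n(s)-e^{is}|\le|s|^{n+1}/(n+1)!$. Plancherel's identity and (5) give
$$\Big(\mathbb E\int\big(\phi_n(y;U)-\phi_*(y-U)\big)^2dy\Big)^{1/2}\le4^{-n-1}+\sqrt2\beta\le1.5\beta .$$
Factoring the difference of squares yields $|\mathbb E\Phi(U)-\mathbb EF(U+\sigma G)|\le1.5\beta(2+1.5\beta)\le4.5\beta$.

Next, $\phi_n(y;x)=\sum_{a\le n}(-x\cdot\nabla)^a\phi_0(y)/a!$, and $\int\|\nabla^a\phi_0\|_F^2\le R^{2a}$. So $\Phi(x)=\sum_{a,b\le n}\langle S_{ab},x^{\otimes(a+b)}\rangle/(a!\,b!)$ for tensors with $\|S_{ab}\|_F\le R^{a+b}$. Hence $|\tilde{\mathbb E}\Phi(u)-\mathbb E\Phi(U)|\le e^{2R-n}\le\beta$. Altogether,
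$$|\tilde{\mathbb E}\Phi(u)-\mathbb EF(U+\sigma G)|\le5.5\beta,\tag{7}$$
and likewise for $v$ and $V$.

**The path between them.** Abbreviate $\phi_r=\phi_r(y;x_t)$. Differentiate, and integrate by parts, which is valid because $F$ is bounded and Lipschitz:
$$\frac d{dt}\tilde{\mathbb E}\Phi(x_t)=\underbrace{\int\tilde{\mathbb E}\big[(\Delta\cdot\nabla F(y))\,\phi_{n-1}^2\big]dy}_{I_t}\;-\;\underbrace{2\int F(y)\,\tilde{\mathbb E}\big[(\phi_n-\phi_{n-1})\,\Delta\cdot\nabla_y\phi_{n-1}\big]dy}_{J_t}.$$

For almost every $y$ we have $\nabla F(y)\nabla F(y)^T\preceq A$. So $\big(\|\Delta\|_A^2-(\Delta\cdot\nabla F(y))^2\big)\phi_{n-1}^2$ is a sum of squares in $(u,v)$. Cauchy–Schwarz for $\int\tilde{\mathbb E}$ now gives
$$I_t^2\le\tilde{\mathbb E}[H_t]\;\tilde{\mathbb E}\big[\|\Delta\|_A^2\,H_t\big].$$
Diagonalizing $A$ and using (4) shows that $\operatorname{tr}(A\Gamma)\le\big\|\,\|\Delta\|_A^2\,\big\|_\sim\le16K^2\operatorname{tr}A$. Therefore
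$$I_t^2\le(1+\theta)\big(\operatorname{tr}(A\Gamma)+16K^2\theta\operatorname{tr}A\big)\le\operatorname{tr}(A\Gamma)+48K^2\beta^2\operatorname{tr}A .$$

For $J_t$, Plancherel's identity with (4), (5) and (6) gives
$$\int\tilde{\mathbb E}(\phi_n-\phi_{n-1})^2dy=\int g^2\,\frac{\tilde{\mathbb E}(\xi\cdot x_t)^{2n}}{n!^2}\,d\xi\le4^{-2n},$$
$$\int\tilde{\mathbb E}(\Delta\cdot\nabla_y\phi_{n-1})^2dy=\int g^2\,\tilde{\mathbb E}\big[(\xi\cdot\Delta)^2|T_{n-1}(\xi\cdot x_t)|^2\big]d\xi\le32K^2R^2\le n .$$
So $|J_t|\le2\sqrt n\,4^{-n}\le\beta$. Integrating over $t\in[0,1]$ and applying (7) at both ends proves the lemma. ∎

### 4.3 Proof of the Main Theorem

The advantage can be written as
$$\mathrm{adv}(f;Y)=\sum_{z\ne z'}\pi_z\pi_{z'}\big(\mathbb E[f(Y,z)\mid Z=z']-\mathbb E[f(Y,z)\mid Z=z]\big).$$
Apply Lemma 4.3 to each term, followed by Jensen's inequality. Under (3), the matrix $\Gamma$ computed by PCE satisfies
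$$\mathrm{adv}(f;X+\sigma G)\le\sqrt{2\operatorname{tr}(A\Gamma)}+\beta\big(12+7K\sqrt{\operatorname{tr}A}\big)\tag{8}$$
simultaneously for all $A$ of rank at most $m$ and all $A$-Lipschitz probes $f$. In each part below, $n$ is the least integer satisfying (3).

*Proof of Theorem 4.1(b).* Take $\sigma^2=\delta/3$, $\beta=\varepsilon\sqrt\delta/(50K\sqrt m)$ and $\zeta=\varepsilon^2\delta/3m$. Put
$$\Lambda'=\frac m{\varepsilon^2}\Gamma+\sigma^2I,\qquad\Lambda=\Lambda'+\sigma^2I .$$
Lemma 4.2 gives the bound on $\operatorname{tr}\Lambda$. For $f\in\mathcal W_m$, we have $\mathrm{adv}(f;X+\Lambda^{1/2}G)=\mathrm{adv}(f_{\Lambda'};X+\sigma G)$. By (2), $f_{\Lambda'}$ is $A$-Lipschitz with $\operatorname{rank}A\le m$, $\operatorname{tr}(A\Gamma)\le\varepsilon^2/2\pi$ and $\operatorname{tr}A\le m/\delta$. So (8) bounds the advantage by $\varepsilon/\sqrt\pi+19\varepsilon/50<\varepsilon$. ∎

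For part (a) we need the fact that a norm-bounded network is close to a narrow one.

**Lemma 4.4.** *Let $\mathrm{Cov}(Y)\preceq K^2I$, let $\eta$ be a network as in $\mathcal N_{B,\ell}$, and let $s\ge1$ be an integer. There is a function $\hat\eta$ with $\mathbb E\|\eta(Y)-\hat\eta(Y)\|\le BK\ell/\sqrt s$ and $\|\hat\eta(x)-\hat\eta(x')\|\le\|x-x'\|_A$, where $\operatorname{tr}A\le B^2$ and $\operatorname{rank}A\le ks^{\ell-1}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.1(a).* Take
$$s=\lceil(16BK\ell/\varepsilon)^2\rceil,\quad m=ks^{\ell-1},\quad\sigma=\frac\varepsilon{16B},\quad\beta=\frac\varepsilon{80KB},\quad\lambda=\frac{\varepsilon^2}{8B^2},\quad\zeta=\frac\lambda2 .$$
Let $P$ delete the $r$ eigenvectors of $\Gamma$ whose eigenvalues exceed $\lambda$. Then $r\lambda\le\mathrm{OPT}+\lambda/2$. Since $r$ is an integer, $r\le2\,\mathrm{OPT}/\lambda$, as claimed.

Let $f\in\mathcal N_{B,\ell}$. Apply Lemma 4.4 with $Y=PX$, and put $\hat f(x,z)=\mathcal L(\hat\eta(Px),z)$. This probe is $PAP$-Lipschitz. Lemma 4.4 and then (1) give
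$$\mathrm{adv}(f;PX)\le\mathrm{adv}(\hat f;X)+\varepsilon/8\le\mathrm{adv}(\hat f;X+\sigma G)+\varepsilon/4 .$$
Since $P\Gamma P\preceq\lambda I$, we have $\operatorname{tr}(PAP\,\Gamma)\le\varepsilon^2/8$. So (8) bounds the last advantage by $\varepsilon/2+\varepsilon/4$. ∎

### 4.4 Extension to Heavier Tails

**Theorem 4.5.** *Fix numbers $M_j$ with $\sum_jM_j^{-1/(2j)}=\infty$. Suppose only that $\mathbb E[(w\cdot X)^{2j}\mid Z=z]\le M_j$ for all $z$, all $j$ and all unit $w$. Then the guardedness and cost bounds of Theorem 4.1 still hold. The running time is polynomial in $d$, with an exponent that also depends on $(M_j)$.*

Taking $M_j=(Cj)^{2j}$ covers subexponential classes, and so log-concave ones.

*Proof.* Lemmas 4.2 and 4.4 use only finitely many moments. It is therefore enough to replace Lemma 4.3 by the following claim, applied to the smoothed test $\mathbb EF(\cdot+\sigma G)$. For all $m$, $a$ and $\beta>0$ there is an $n$ such that
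$$|\mathbb EF(U)-\mathbb EF(V)|\le\sqrt{\operatorname{tr}(A\Gamma)}+\beta$$
for all $U,V\in\mathbb R^m$ obeying the moment bounds, all their $n$-pseudo-couplings, and all $A$-Lipschitz $F:\mathbb R^m\to[0,1]$ with $\operatorname{tr}A\le a$.

Suppose that there is a counterexample for every $n$, and write $x=(u,v)$. The AM–GM inequality has a sum-of-squares proof, so for $|\alpha|\le2n$,
$$(\tilde{\mathbb E}x^\alpha)^2\le\tilde{\mathbb E}x^{2\alpha}\le\max_i\tilde{\mathbb E}x_i^{2|\alpha|}\le M_{|\alpha|}+e^{-n}.$$
Pass to a subsequence along which the pseudo-moments and $A$ converge, $U$ and $V$ converge in law and in all moments, and $F$ converges locally uniformly.

Nussbaum's theorem [8, Theorem 14.19] says that a functional $L$ on polynomials has a unique representing measure if it is nonnegative on squares and $\sum_jL(x_i^{2j})^{-1/(2j)}=\infty$ for every $i$. So the limit of $\tilde{\mathbb E}$ is a true distribution. By uniqueness, its marginals are the limits of $U$ and $V$. A true coupling satisfies the claim with $\beta=0$, which is a contradiction. ∎

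### 4.5 The Exponent Is Optimal

A **statistical query** learner sees the data only by choosing functions $q(x,z)\in[-1,1]$ and receiving $\mathbb Eq(X,Z)$ up to an adversarial error, called the tolerance. PCE can be run this way, by querying truncated monomials.

**Theorem 4.6.** *There are absolute constants $c,K_0>0$ such that the following holds for all $m\ge1$, all $\delta\le c$ and all large $d$. No learner making $d^{cm/\delta}$ queries of tolerance $d^{-cm/\delta}$ can, for every whitened $X$ with two equally likely $K_0$-subgaussian classes, output with probability $0.9$ an eraser that*

1. *$\frac1{50}$-guards $Z$ against $\mathcal W_m$, and*
2. *costs at most $\delta d$ whenever $\mathrm{OPT}=0$.*

*The eraser may be nonlinear, randomized and label-dependent.*

*Proof.* See Appendix D. ∎

For constant $K$ and $\varepsilon$ and for $m\ge\log(1/\delta)$, this matches the exponent in Theorem 4.1(b). It also shows that, in this model, the term $\delta d$ cannot be traded for any multiplicative factor.

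## 5 Concept Scrubbing

Concept scrubbing [1] fits an eraser to each layer in turn, using activations that have passed through the earlier erasers. Suppose that each LEACE step is replaced by the projection of Theorem 4.1(a), applied to the centered activations.

**Corollary 5.1.** *Let a network receive a standard Gaussian input $G$, and let $Z$ be any concept with $k$ classes. Let $L_i$ be the product of the Lipschitz constants of the first $i$ layers. With probability $0.99$, scrubbing with PCE makes every layer $\varepsilon$-guard $Z$ against $\mathcal N_{B,\ell}$, and deletes at most $32B^2L_i^2\log k/\varepsilon^2$ dimensions from layer $i$. With the other parameters fixed, the running time is polynomial in the layer widths.*

*Proof.* Projections are 1-Lipschitz, so the activations entering the $i$th eraser are an $L_i$-Lipschitz function $h(G)$. By Gaussian concentration, after centering they are $K$-subgaussian in each class, with $K$ depending only on $L_i$ and $\min_z\pi_z$.

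Talagrand's inequality [9] says that any law $\nu$ can be coupled to $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$. Applying it within each class gives a vector $G'$ independent of $Z$ with $\mathbb E\|G-G'\|^2\le2I(G;Z)\le2\log k$. Then $h(G')$ defines a perfect eraser, so $\mathrm{OPT}\le2L_i^2\log k$. Apply Theorem 4.1(a) at each layer, with enough samples for a union bound. ∎

The number of deleted dimensions depends neither on the width of the layer nor on how the concept is encoded. The guarantee covers all weights of the reading network, so no amount of training within the class $\mathcal N_{B,\ell}$ can circumvent it.

## 6 Limitations and Future Work

The exponents in Theorem 4.1 are too large for current embeddings, and we report no experiments. The procedure of §3.2 is the more practical one. Its bounds on the number of rounds and on the cost hold with any probe-training heuristic. Its guardedness, however, is only as good as that heuristic's final search.

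Our erasers achieve small advantage rather than zero advantage. Theorem 4.1 competes with the best perfect eraser, whereas the theorems of §3 compete with any guarding eraser. We do not know whether the tail condition of Theorem 4.5 can be dropped. We also do not know whether an efficient *nonlinear* eraser can beat the factors of Theorem 3.3 on all subgaussian distributions. Finally, if the layers before an eraser are retrained, the eraser must be refitted, since fixed affine erasers can be bypassed [10].

## A Additional Related Work

**Erasure.** Kernelized erasure does not transfer between kernels [2]. QLEACE [3] equalizes covariances but needs labels at inference time. Its label-free variant is a projection aimed at second moments only. Perfect erasure functions [4] assume finite, disjoint class supports. Obliviator [5] and the autoencoder of [6] perform well empirically, and the guarantees of [6] are conditional on training having achieved independence. We know of no earlier efficient eraser with both a guardedness bound and a comparison to $\mathrm{OPT}$ on general subgaussian data, even against halfspaces scored by accuracy. The loop in §3.2 follows the pattern of INLP [11], with nonlinear probes and soft shrinkage.

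**Transport and privacy.** The link between perfect erasure and Wasserstein barycenters is known from fair data repair [12]. Paty and Cuturi [13] use the displacement matrix of a true coupling to bound projected Wasserstein distances. Calibrating noise to a coupling is the idea of the Wasserstein mechanism [14], which also has a sliced version [15]. Theorem 3.1 combines these two ideas.

**Techniques.** The relaxation in §4.1 goes back to Lasserre. Mula and Nouy [7] prove that it converges on compact sets as the degree grows, and Khoo and Tang [16] develop sparse versions. Lemma 4.3 instead concerns a fixed degree and unbounded dimension. Its case $\Gamma=0$ is a form of the known fact that moment matching fools functions of a few linear forms [17]. Squared polynomial kernels are a standard tool for sum-of-squares hierarchies [18]. Lemma 4.4 is Maurey's sampling argument, as used by Barron [19]. Appendix D follows the hidden-subspace method of [20], which was applied to optimal transport in [21].

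## B Norm-Bounded Networks Are Nearly Narrow

We prove Lemma 4.4. Let $\mathcal H_0$ consist of the functions $w\cdot x+b$ with $\|w\|\le1$, which we call leaves. Let $\mathcal H_{i+1}$ consist of the finite sums $b+\sum_ja_j\rho_j(h_j)$ with $\|a\|_1\le1$, $h_j\in\mathcal H_i$ and each $\rho_j$ 1-Lipschitz. We show by induction that every $h\in\mathcal H_i$ has three properties.

1. The standard deviation of $h(Y)$ is at most $K$. Indeed, standard deviation is a seminorm, and 1-Lipschitz maps do not increase it.
2. The function $h$ is $A$-Lipschitz for some $A$ with $\operatorname{tr}A\le1$ and rank at most the number of leaves. By Cauchy–Schwarz, we may take $A=\sum_j|a_j|A_j$.
3. Some $\hat h\in\mathcal H_i$ with at most $s^i$ leaves satisfies $\|h(Y)-\hat h(Y)\|_{L^2}\le iK/\sqrt s$.

For the third, center each $\rho_j(h_j(Y))$ by adjusting $b$. Draw $s$ indices independently with probabilities $|a_j|/\|a\|_1$, and average the corresponding terms $\|a\|_1\operatorname{sign}(a_j)\rho_j(h_j)$. By the first property, the expected squared $L^2$ error is at most $K^2/s$. Fix a draw that achieves this, and replace each chosen $h_j$ by $\hat h_j$.

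Now let $\nu^{(1)}$ be the vector of row norms of $W_1$, and let $\nu^{(i+1)}=|W_{i+1}|\nu^{(i)}$, with absolute values taken entrywise. Then $\|\nu^{(\ell)}\|_2\le\prod_i\|W_i\|_F\le B$. If $\rho$ is 1-Lipschitz, so is $t\mapsto\rho(b+\nu t)/\nu$ for $\nu>0$. By induction, the $j$th preactivation of layer $i$ is therefore a constant plus $\nu^{(i)}_j$ times a member of $\mathcal H_{i-1}$.

Write the outputs as $\eta_j=b_j+\nu_j^{(\ell)}h_j$, and set $\hat\eta_j=b_j+\nu^{(\ell)}_j\hat h_j$. The error bound follows from the third property. The Lipschitz bound holds with $A=\sum_j(\nu^{(\ell)}_j)^2A_j$, where $A_j$ is the matrix of $\hat h_j$. ∎

## C The Price of Linearity

We prove Theorem 3.3. Let $Z$ be uniform on $\{\pm1\}$, and let $X\mid Z\sim\mathcal N(0,(1+\gamma Z)I)$ with $0<\gamma\le\frac12$. The eraser $\sqrt d\,X/\|X\|$ is perfect. For large $d$, its cost is at most
$$\mathbb E(\|X\|^2-d)^2/d\le\gamma^2d+3\le2\gamma^2d .$$
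We take $\gamma=300\varepsilon/\sqrt m$ for $\mathcal W_m$ and $\gamma=8\varepsilon/B$ for $\mathcal N_{B,2}$. It then suffices to show that no affine eraser of cost at most $d/32$ is $\varepsilon$-guarding.

Let $Y'=PX+b+\Lambda^{1/2}G$ be such an eraser. Probes can subtract $b$, so assume $b=0$. The matrix $(P-I)(P-I)^T+\Lambda$ has trace at most $d/32$. So there is a subspace $E$ of dimension $q\ge d/2$ in which every unit vector $w$ satisfies
$$\tfrac9{16}\le\|P^Tw\|^2\le\tfrac{25}{16},\qquad w^T\Lambda w\le\tfrac1{16}.$$

**Width $m$.** On an $m$-dimensional subspace of $E$, the class covariances $S_\pm$ of $Y'$ satisfy $S_+\succeq(1+\gamma)S_-$. By [22, Theorem 1.1], the total variation distance between the two Gaussians is at least $\frac1{100}\min\{1,\|\lambda\|_2\}$, where $\lambda$ lists the eigenvalues of $S_-^{-1}S_+-I$. This is at least $\gamma\sqrt m/100=3\varepsilon$. So the best classifier on this subspace has advantage at least $1.5\varepsilon$ under the 0–1 loss.

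**Norm $B$.** Let $w_1,\dots,w_q$ be an orthonormal basis of $E$, and put $h(y)=\frac1q\sum_i|w_i\cdot y|$. With $a=\|P^Tw_i\|^2$ and $l=w_i^T\Lambda w_i$, the class means of $|w_i\cdot Y'|$ differ by
$$\sqrt{2/\pi}\,\Big(\sqrt{(1+\gamma)a+l}-\sqrt{(1-\gamma)a+l}\Big)\ge\sqrt{2/\pi}\,\frac{\gamma a}{\sqrt{a+l}}\ge\frac\gamma2 .$$
By the Gaussian Poincaré inequality, $h(Y')$ has standard deviation at most $2/\sqrt q$ in each class. Let $\mu$ be the midpoint of its class means. Then $\eta=B(h-\mu)$ is a two-layer network whose Frobenius norms multiply to $\sqrt q\cdot B/\sqrt q=B$. Let $\mathcal L(\eta,z)$ be $\frac12-z\eta$ clipped to $[0,1]$. The expected loss is $\frac12$ against $Z'$, and at most $\frac12-2\varepsilon+2B/\sqrt q$ against $Z$. For large $d$, the advantage exceeds $\varepsilon$. ∎

## D The Statistical Query Lower Bound

We prove Theorem 4.6. Put $\omega=1/(1600\sqrt\delta)$ and $p=\lfloor\omega^2/10\rfloor$. Taking $c$ small makes both large. Inner products and norms of functions refer to the standard Gaussian measure. Asymptotic notation refers to $d\to\infty$ with $m$ and $\delta$ fixed.

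**Hiding one bit.** The part of $\sin(\omega x)$ of Hermite degree at most $p$ has squared norm at most
$$e^{-\omega^2}\sum_{j\le p}\omega^{2j}/j!\le e^{p-(1-1/e)\omega^2}.$$
By hypercontractivity, polynomials $Q$ of degree at most $p$ satisfy $\|Q\|_2\le e^p\|Q\|_1$ (the Gaussian form of [23, Theorem 9.22]). So $|\langle\sin(\omega\,\cdot),Q\rangle|\le\kappa\|Q\|_1$ with $\kappa=e^{-0.16\omega^2}$.

By the Hahn–Banach theorem, some function $\chi$ with $|\chi|\le\kappa$ has the same inner products with all such $Q$. Put $\psi(x)=(\sin\omega x-\chi(x))/(1+\kappa)$. Then $|\psi|\le1$, the function $\psi$ is orthogonal to all polynomials of degree at most $p$, and $\langle\psi,\sin(\omega\,\cdot)\rangle\ge0.49$.

**Hiding a codeword.** Let $t=\lfloor c_1m\rfloor$ for a small absolute constant $c_1$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm1\}^m$ with $|\mathcal C|\le e^{m/50}$ on which any $t$ coordinates are jointly uniform. When $t=0$, take a single point. Define
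$$\rho(y)=\frac1{|\mathcal C|}\sum_{s\in\mathcal C}\prod_{i=1}^m\big(1+s_i\psi(y_i)\big),\qquad T(y)=\max_{s\in\mathcal C}\frac1m\sum_{i=1}^ms_i\sin(\omega y_i).$$
Then $\rho$ is a density relative to $\mathcal N(0,I_m)$. The function $\rho-1$ has no Hermite component of degree below $D=(t+1)(p+1)$, and $D\ge8cm/\delta$ for small $c$.

The statistic $T$ takes values in $[-1,1]$ and is $\omega/\sqrt m$-Lipschitz. Its mean is at least $0.49$ under $\rho$. Under the Gaussian, Hoeffding's lemma bounds its mean by $\sqrt{2\log|\mathcal C|/m}\le0.2$.

**The instances.** Let $Z$ be uniform on $\{0,1\}$. In the *null* instance both classes are $\mathcal N(0,I_d)$, so $\mathrm{OPT}=0$. In the *planted* instance, class 1 instead has relative density $\rho_V(x)=\rho(Vx)$, where $V\in\mathbb R^{m\times d}$ has uniformly random orthonormal rows. The planted instance is whitened because $D\ge3$. Given the codeword, it has independent centered coordinates in a suitable basis, each with density at most twice the Gaussian one. So it is $K_0$-subgaussian for an absolute constant $K_0$.

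**The learner cannot tell them apart.** Let $V'$ be an independent copy of $V$. Expanding in Hermite tensors gives
$$|\langle\rho_V-1,\rho_{V'}-1\rangle|\le\|V'V^T\|_{\mathrm{op}}^D\,\|\rho-1\|_2^2 .$$
Also $\mathbb E\|V'V^T\|_{\mathrm{op}}^{2D}=O(d^{-D})$. For any function $q$ with $|q|\le1$, Cauchy–Schwarz applied to $q\otimes q$ therefore gives
$$\mathbb E_V\langle q,\rho_V-1\rangle^2\le\big(\mathbb E\langle\rho_V-1,\rho_{V'}-1\rangle^2\big)^{1/2}=O(d^{-D/2}).\tag{9}$$
Fix the learner's random bits, and answer its queries exactly as in the null instance. It makes at most $d^{D/8}$ queries, of tolerance at least $d^{-D/8}$. By (9) and a union bound, all these answers are valid for the planted instance with probability $1-o(1)$ over $V$. A successful learner must, for at least $90\%$ of its random bits, output an eraser of null cost at most $\delta d$. Fix such an eraser. It does not depend on $V$.

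**A cheap eraser misses the hidden subspace.** Run this eraser on the planted instance with random $V$, and condition on a class $z$. Let $\Delta=Y-X$. Let $\mathcal E$ be the event that $\|\Delta\|^2\le200\delta d$ and $\|X\|^2\ge d/2$. Under the null, $\Pr(\mathcal E^c)\le0.01+o(1)$ by Markov's inequality. Applying (9) to $q(x)=\Pr(\mathcal E^c\mid X=x)$ gives the same bound in the planted instance.

Write $\Delta=\alpha X+\Delta_\perp$ with $\Delta_\perp\perp X$. On $\mathcal E$ we have $\alpha^2\le400\delta$. Since $\mathbb E\|VX\|^2=m$, this gives $\mathbb E[1_{\mathcal E}\|\alpha VX\|^2]\le400\delta m$.

Given $(X,\Delta)$, the density of $V$ relative to the uniform law depends only on $VX$. So the law of $V$ is invariant under rotations that fix $X$, and on $\mathcal E$,
$$\mathbb E\big[\|V\Delta_\perp\|^2\mid X,\Delta\big]\le\frac{m\|\Delta\|^2}{d-1}\le400\delta m .$$
Thus $\mathbb E[1_{\mathcal E}\|V\Delta\|]\le40\sqrt{\delta m}$. Summing over the two classes,
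$$\mathbb E_V\sum_z\mathbb E\big[\,|T(VY)-T(VX)|\;\big|\;Z=z,V\big]\le0.04+80\omega\sqrt\delta+o(1)\le0.1 .$$

With probability at least $\frac12$ over $V$, the sum is at most $0.2$. In that case the class means of $T(VY)$ differ by at least $0.09$. The width-$m$ probe $f(y,z)=\frac12\big(1-(2z-1)T(Vy)\big)$ then has advantage at least $0.09/4>\frac1{50}$.

Averaged over $V$, the learner therefore fails with probability at least $0.45-o(1)$. So it fails with probability above $0.1$ on some planted instance. ∎
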